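# Sharp conditions for the null limits of difference-based independence tests in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\varepsilon$, where $X$ and $\varepsilon$ are independent real random variables with continuous distribution functions. Einmahl and Van Keilegom tested this model with Kolmogorov-Smirnov, Cramér-von Mises and Anderson-Darling statistics computed from differences of neighboring responses. They derived the null limits under regularity conditions on the design, on $m$ and on the errors. We determine when these limits are valid, for differences of any fixed order. For every Borel function $m$, each statistic has its usual limit if and only if the corresponding norm of an explicit drift tends to zero in probability. If $\varepsilon$ has a density of bounded variation, the first two limits hold for all design densities on $[0,1]$ bounded away from zero and infinity if and only if $\int_0^{1-h}\min\{1,(m(x+h)-m(x))^2\}\,dx=o(h^{1/2})$. In the same setting $o(h^{1/2}/\log(1/h))$ suffices for the Anderson-Darling statistic, and this $o$ cannot be relaxed to $O$. The Kolmogorov-Smirnov limit holds for all continuous designs and all $m$ of bounded variation if and only if the distribution function of the differenced errors has modulus of continuity $o(h^{1/2})$.

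*AMS subject classifications.* Primary: 62G08, 62G10, 62G20; secondary: 60F17, 62G30.

*Key words and phrases.* Anderson-Darling statistic, difference sequence, modulus of continuity, sequential empirical process, test for independence.

## 1 Introduction

Suppose that we observe independent copies of a pair $(X,Y)$ of real random variables satisfying

$$Y=m(X)+\varepsilon, \tag{1.1}$$

with $m$ unknown, and that the hypothesis of interest is

$$H_0:\ \varepsilon \text{ and } X \text{ are independent}. \tag{1.2}$$

Einmahl and Van Keilegom (2003), henceforth EVK, proposed to order the data by the covariate and to apply classical independence statistics to the covariates and the differences of neighboring responses. No estimator of $m$ is needed. Their Theorem 2.1 gives the null limits of the Kolmogorov-Smirnov, Cramér-von Mises and Anderson-Darling statistics under three assumptions: the design density is bounded away from zero on a bounded interval that carries $X$, the function $m$ has a bounded derivative, and $\varepsilon$ has a bounded density. These assumptions exclude a jump in $m$, a normally distributed covariate, and $\chi^2_1$ errors. The purpose of this paper is to replace them by conditions that can be shown to be necessary.

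The journal version, Einmahl and Van Keilegom (2008a), works with second-order differences and smooth $m$. Dhar et al. (2018) apply other measures of association to such differences. Tests of (1.2) and of related hypotheses that use estimated residuals are studied in Einmahl and Van Keilegom (2008b), Neumeyer (2009) and Wornbard et al. (2026). The last paper requires a bounded $m$ that can be estimated faster than $n^{-1/4}$. For the variance, the role of the smoothness exponent $1/4$ is well understood from minimax theory; see Wang et al. (2008), Shen et al. (2020), Kotekal and Kundu (2023) and Aronow and Lopatto (2026). Those results concern worst cases over Hölder balls and moments of the differences. We know of no necessary conditions, for an individual function $m$ or an individual error distribution, for the limit theorem of EVK.

We keep the statistics and the limits of EVK, allow any difference scheme of fixed order, and assume throughout that $X$ and $\varepsilon$ have continuous distribution functions. We first show that each limit is valid if and only if a drift term vanishes in the appropriate norm (Theorem 2.1). From this we obtain sufficient conditions that trade the regularity of $m$ against that of the errors (Theorem 2.2). For instance, if the error density has bounded variation, all three limits hold for every continuous design and every $m$ of finite $p$-variation with $p<4$.

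We then prove two converses. For such errors, Theorem 3.1 characterizes the functions $m$ for which the Kolmogorov-Smirnov and Cramér-von Mises limits hold under all design densities on $[0,1]$ bounded away from zero and infinity. It also gives the sharp logarithmic correction for the Anderson-Darling statistic. Theorem 3.2 characterizes the error distributions for which the Kolmogorov-Smirnov limit holds for all smooth $m$. All results concern $H_0$; power is not studied.

The proof in EVK shifts the empirical process by the largest increment of $m$ between neighbors, which is not possible when $m$ is rough. We instead center the process conditionally on the design, and transform by the average distribution function, as is customary for non-identically distributed variables (Shorack (1979)). Lusin's theorem then deals with arbitrary $m$, as it does for nearest neighbors in Azadkia and Chatterjee (2021). The linear part of the drift is bounded by a dyadic argument in the spirit of Young (1936). The converse for $m$ comes from comparing two designs, and the converse for the errors uses an iteration due to Berens and Lorentz (1972).

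Section 2 contains the limit theorems and Section 3 the converses, each with their proofs. Three lemmas are proved in the Appendix.

## 2 The Limit Theorems

From now on $H_0$ holds, $m$ is a Borel function, and the distribution functions (df's) $F_X$ and $F_\varepsilon$ are continuous. The letters $c$ and $C$ denote positive constants that may change from line to line.

Fix $r\ge1$ and real numbers $a_0,\dots,a_r$ with $\sum_l a_l=0$ and $a_0a_r\ne0$. The sample size is $N=n+r$. Let $Y_{[j]}$ and $\varepsilon_{[j]}$ be the response and the error belonging to the order statistic $X_{j:N}$. For $j=1,\dots,n$ put

$$D_j=\sum_{l=0}^r a_lY_{[j+l]}=V_j+\delta_j,\qquad V_j=\sum_{l=0}^r a_l\varepsilon_{[j+l]},\qquad \delta_j=\sum_{l=0}^r a_l\,m(X_{j+l:N}).$$

The $V_j$ are stationary, $r$-dependent and independent of the design. Their df $G$ is continuous. Define

$$F_n(x,y)=\frac1n\sum_{j=1}^n I(X_{j:N}\le x,\ D_j\le y),\qquad \hat F_X=F_n(\cdot,\infty),\qquad \hat G=F_n(\infty,\cdot).$$

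With the convention $0/0=0$, the statistics are

$$T_{n,KS}=\sqrt n\,\sup|F_n-\hat F_X\hat G|,\qquad T_{n,CM}=n\iint(F_n-\hat F_X\hat G)^2\,d\hat F_X\,d\hat G,$$

$$T_{n,AD}=n\iint\frac{(F_n-\hat F_X\hat G)^2}{\hat F_X(1-\hat F_X)\hat G(1-\hat G)}\,d\hat F_X\,d\hat G .$$

Let $B$ be a centered Gaussian process on $[0,1]^2$ with

$$E\,B(u,v)B(u',v')=(u\wedge u'-uu')\sum_{|l|\le r}\operatorname{Cov}\big(I(G(V_{r+1})\le v),\,I(G(V_{r+1+l})\le v')\big),$$

and write $q(u,v)=\{u(1-u)v(1-v)\}^{1/2}$. We study the three statements

$$T_{n,KS}\xrightarrow{d}\sup|B|,\tag{KS}$$

$$T_{n,CM}\xrightarrow{d}\iint B^2\,du\,dv,\tag{CM}$$

$$T_{n,AD}\xrightarrow{d}\iint (B/q)^2\,du\,dv.\tag{AD}$$

For $(a_0,a_1)=(-1,1)$, the process $B(F_X(x),G(y))$ is the process $V_0$ of EVK, and these are exactly the conclusions of their Theorem 2.1. The choice $(1,-2,1)$ gives second-order differences.

Set $\bar u=\lfloor nu\rfloor/n$ and $c_j(u)=I(j\le nu)-\bar u$, so that $\sum_jc_j(u)=0$. The average df and the drift are

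$$\bar G_n(y)=\frac1n\sum_{j=1}^nG(y-\delta_j),\qquad b_n(u,y)=\frac1{\sqrt n}\sum_{j=1}^nc_j(u)\{G(y-\delta_j)-G(y)\}.$$

We measure the drift by

$$A_{n,KS}=\sup|b_n|,\qquad A_{n,CM}=\iint b_n^2\,du\,d\bar G_n,\qquad A_{n,AD}=\iint\frac{b_n^2}{\bar u(1-\bar u)\bar G_n(1-\bar G_n)}\,du\,d\bar G_n .$$

**Theorem 2.1** *Assume $H_0$, with $m$ Borel and $F_X,F_\varepsilon$ continuous. Then (KS) holds if and only if $A_{n,KS}\xrightarrow{P}0$, (CM) holds if and only if $A_{n,CM}\xrightarrow{P}0$, and (AD) holds if and only if $A_{n,AD}\xrightarrow{P}0$. In particular, each of (KS) and (AD) implies (CM).*

To state explicit conditions, let $\mu=m\circ F_X^{-1}$ and $\psi_\gamma(t)=\min(1,|t|^\gamma)$ for $0<\gamma\le2$, and define

$$R_\gamma(h)=\int_0^{1-h}\psi_\gamma\big(\mu(u+h)-\mu(u)\big)\,du,\qquad \omega(h)=\sup_y\{G(y+h)-G(y)\}.$$

We use the following condition on the errors.

$(G_\gamma)$ If $\gamma\le1$, $G$ is Hölder continuous of order $\gamma$ on $\mathbb R$. If $\gamma>1$, $G$ has a density $g$ that is Hölder continuous of order $\gamma-1$ on $\mathbb R$.

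For $\kappa\in\{0,1\}$ and $0<h\le1$ put $\Omega_\kappa(h)=h^{1/2}(\log(e/h))^{-\kappa}$.

**Theorem 2.2** *Assume $H_0$, with $m$ Borel and $F_X,F_\varepsilon$ continuous. Let $\kappa\in\{0,1\}$ and suppose that, as $h\downarrow0$, either*

*(i) $(G_\gamma)$ holds and $R_\gamma(h)=o(\Omega_\kappa(h))$, for some $\gamma\in(0,2]$, or*

*(ii) $m$ has bounded variation on an interval that contains $X$ a.s., and $\omega(h)=o(\Omega_\kappa(h))$.*

*Then (KS) and (CM) hold. If $\kappa=1$, then (AD) holds as well.*

**Remark 2.1** Under the assumptions of EVK, $\mu$ and $G$ are Lipschitz. Then $(G_1)$ holds and $R_1(h)=O(h)$, so their theorem is contained in Theorem 2.2. More generally, if $m$ has finite $p$-variation, then $\int_0^{1-h}|\mu(u+h)-\mu(u)|^p\,du=O(h)$ for every continuous design. Hence $R_\gamma(h)=O(h^{\min(1,\gamma/p)})$, and all three limits hold when $p<2\gamma$.

If $\varepsilon$ has a density of bounded variation, then $(G_2)$ holds, because the convolution of a bounded function with a function of bounded variation is Lipschitz. This includes normal, Student, uniform and exponential errors. For such errors every $p<4$ is allowed, and in particular every Hölder exponent above $1/4$ on a bounded interval.

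**Remark 2.2** The function $m$ need not be bounded. If $m$ is monotone, then $R_1(h)\le2t+h|\mu(1-t)-\mu(t)|$ for $0<t<1/2$. Take $t$ a small multiple of $h^{1/2}$. It follows that $R_1(h)=o(h^{1/2})$ whenever $yP(|m(X)|>y)\to0$ as $y\to\infty$. So, for a bounded error density, (KS) and (CM) hold in linear regression with any continuous design that has a finite mean.

The errors need not have a density either. By (ii), all three limits hold for $m$ of bounded variation if $\varepsilon$ has the Cantor distribution, since then $\omega(h)=O(h^{\log2/\log3})$.

In the proofs we write $U_j=F_X(X_{j:N})$, $M_j=m(X_{j:N})$ and $\Delta_j=M_{j+1}-M_j$. The $U_j$ are uniform order statistics, $M_j=\mu(U_j)$ a.s., and

$$\delta_j=\sum_{l=0}^{r-1}\beta_l\Delta_{j+l},\qquad \beta_l=-(a_0+\dots+a_l). \tag{2.1}$$

We often use that $\psi_\gamma(s+t)\le2\psi_\gamma(s)+2\psi_\gamma(t)$ and $\psi_\gamma(at)\le(1\vee a^2)\psi_\gamma(t)$.

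**Proof of Theorem 2.1** We condition on the design. By Lemma A.1(ii), and by passing to almost surely convergent subsequences, we may treat the $\delta_j$ as a nonrandom triangular array with

$$\frac1n\sum_{j=1}^n\omega(|\delta_j|)\to0. \tag{2.2}$$

The conditioning is removed in the last part of the proof.

Put $\xi_j=\bar G_n(D_j)$ and $p_j(v)=P(\xi_j\le v)$. On an interval where $\bar G_n$ is constant, every $G(\cdot-\delta_j)$ is constant. Therefore

$$p_j(\bar G_n(y))=G(y-\delta_j),\qquad \sum_{j=1}^np_j(v)=nv. \tag{2.3}$$

Almost surely the $D_j$ are distinct and avoid these intervals, so the $\xi_j$ have the same ranks as the $D_j$. Let $\hat H$ be the empirical df of the $\xi_j$, and define

$$S_n(u,v)=\frac1{\sqrt n}\sum_jc_j(u)I(\xi_j\le v),\qquad \bar b_n=ES_n,\qquad Z_n=S_n-\bar b_n .$$

Then $\bar b_n(u,\bar G_n(y))=b_n(u,y)$, and

$$T_{n,KS}=\sup|S_n|,\quad T_{n,CM}=\iint S_n^2\,du\,d\hat H,\quad T_{n,AD}=\iint\frac{S_n^2}{\bar u(1-\bar u)\hat H(1-\hat H)}\,du\,d\hat H .$$

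*Weak convergence of $Z_n$.* We have $I(\xi_j\le v)=I(G(V_j)\le p_j(v))$ a.s., and by (2.3),

$$|p_j(v)-v|\le\omega(|\delta_j|)+\frac1n\sum_i\omega(|\delta_i|).$$

By $r$-dependence and (2.2), the difference between $Z_n(u,v)$ and $n^{-1/2}\sum_jc_j(u)\{I(G(V_j)\le v)-v\}$ has variance tending to zero. The central limit theorem for $r$-dependent variables now shows that the finite dimensional distributions of $Z_n$ converge to those of $B$.

For tightness it suffices to consider the centered sum of the processes $n^{-1/2}I(j\le nu,\ \xi_j\le v)$ over one residue class of $j$ modulo $r+1$. These processes are independent. We verify the three conditions of the bracketing central limit theorem (van der Vaart and Wellner (1996), Theorem 2.11.9). First, the summands are bounded by $n^{-1/2}$. Second, by (2.3), the second moments of their increments add up to at most $|u-u'|+n^{-1}+|v-v'|$. Third, for $0<\eta<1$, we can divide $[0,1]^2$ into at most $C\eta^{-4}$ rectangles on which both $\bar u$ and $v$ vary by at most $\eta^2$. On each rectangle the expected squared oscillations of the summands add up to at most $2\eta^2$, so the bracketing entropy is $O(\log(C/\eta))$ uniformly in $n$. Hence

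$$Z_n\xrightarrow{d}B\quad\text{in }\ell^\infty([0,1]^2), \tag{2.4}$$

with a tight, and therefore continuous, version of $B$.

Set $q_n(u,v)=q(\bar u,v)$. Since $n^{-1}\sum_jc_j^2(u)=\bar u(1-\bar u)$ and $n^{-1}\sum_jp_j(v)(1-p_j(v))\le v(1-v)$,

$$EZ_n^2(u,v)\le(2r+1)\min\{\bar u(1-\bar u),\,v(1-v)\}\le(2r+1)q_n(u,v).$$

For $u<1/n$ we have $Z_n=0$, and for $u\ge1/n$ we have $q_n\ge q/2$. Thus $E(Z_n/q_n)^2\le C/q$, and likewise $E(B/q)^2\le C/q$. The function $1/q$ is integrable, so the complement of $[\eta,1-\eta]^2$ contributes uniformly little to the $L^2$-norms when $\eta$ is small. On that square $q_n\to q$ uniformly. With (2.4) this gives

$$Z_n\xrightarrow{d}B\quad\text{and}\quad Z_n/q_n\xrightarrow{d}B/q\qquad\text{in }L^2([0,1]^2). \tag{2.5}$$

*Replacement of $\hat H$ by Lebesgue measure.* Next we show that

$$T_{n,CM}^{1/2}=(1+o_P(1))\|S_n\|_2+o_P(1),\qquad T_{n,AD}^{1/2}=(1+o_P(1))\|S_n/q_n\|_2+o_P(1). \tag{2.6}$$

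Let $J=\lfloor n^{3/4}\rfloor$, $J_0=\lceil n^{1/8}\rceil$ and $I_k=((k-1)/J,k/J]$. By (2.3), the number $n_k$ of $\xi_j$ in $I_k$ has mean $n/J$. Bernstein's inequality, applied in each residue class, gives

$$P\big(|n_kJ/n-1|>n^{-1/9}\big)\le C\exp(-cn^{1/36}).$$

Also by (2.3), all $\xi_j$ lie in $[n^{-2},1-n^{-2}]$ with probability at least $1-2/n$. We may therefore assume that this is the case and that $|n_kJ/n-1|\le n^{-1/9}$ for all $k$.

Define $S_n^*(u,v)=S_n(u,k/J)$ if $v\in I_k$ with $J_0<k\le J-J_0$, and $S_n^*(u,v)=0$ otherwise. Since $|c_j|\le1$ and $S_n(u,0)=S_n(u,1)=0$,

$$\sup|S_n-S_n^*|\le2J_0n^{1/2}/J=O(n^{-1/8}).$$

This difference vanishes unless $1/n\le\bar u\le1-1/n$, $n^{-2}\le v\le1-n^{-2}$ and $\hat H(v)<1$. That set has mass $O(\log^2n)$ under each of the four measures that define the norms in (2.6). So replacing $S_n$ by $S_n^*$ changes each norm by $O(n^{-1/8}\log n)$.

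Uniformly over $J_0<k\le J-J_0$ and $v,v'\in I_k$, both $n_kJ/n$ and $\hat H(v)(1-\hat H(v))/\{v'(1-v')\}$ tend to one. The corresponding norms of $S_n^*$ therefore agree up to a factor $1+o(1)$. This proves (2.6).

*Conclusion.* Let $T_n$ be one of $T_{n,KS}$, $T_{n,CM}^{1/2}$, $T_{n,AD}^{1/2}$. By (2.4)–(2.6), in each case

$$T_n=(1+o_P(1))\|W_n+w_n\|+o_P(1),\qquad W_n\xrightarrow{d}W. \tag{2.7}$$

Here $W$ is a tight centered Gaussian element of a Banach space, $w_n$ depends on the design only, and $\|w_n\|$ equals $A_{n,KS}$, $A_{n,CM}^{1/2}$ or $A_{n,AD}^{1/2}$, respectively. If $\|w_n\|\xrightarrow{P}0$, then (2.7) and dominated convergence give $T_n\xrightarrow{d}\|W\|$ unconditionally.

Conversely, suppose that $T_n\xrightarrow{d}\|W\|$. Fix $\eta>0$ and $0<t<t'<\eta/4$, with $t$ a continuity point of the df of $\|W\|$. Weak convergence to a tight limit is uniform over bounded functions with a common bound and Lipschitz constant. So (2.7) gives

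$$P(T_n\le t\mid X_1,\dots,X_N)\le P(\|W+w\|\le t')\big|_{w=w_n}+o_P(1).$$

Take expectations and apply Lemma A.2. With $c_\eta=1-\exp(-\eta^2/(4\sigma^2))>0$ we obtain

$$P(T_n\le t)\le P(\|W\|\le t')\,\{1-c_\eta P(\|w_n\|\ge\eta)\}+o(1).$$

Let $n\to\infty$ and then $t'\downarrow t$. As $P(\|W\|\le t)>0$, it follows that $P(\|w_n\|\ge\eta)\to0$.

The last assertion of the theorem follows from $A_{n,CM}\le\min(A_{n,KS}^2,A_{n,AD})$. $\square$

**Proof of Theorem 2.2** We have $|b_n|\le\sqrt n\min(\bar G_n,1-\bar G_n)$. Use this bound where $\bar G_n\notin[1/n,1-1/n]$, and the bound $A_{n,KS}$ elsewhere. This gives

$$A_{n,AD}\le C(\log n)^2A_{n,KS}^2+Cn^{-1}\log n .$$

By Theorem 2.1 it is therefore enough to show that

$$\sqrt n\,A_{n,KS}=o_P\big(N\Omega_\kappa(1/N)\big). \tag{2.8}$$

Under (ii), $\sum_j|\delta_j|\le C$ by (2.1). For every $\eta>0$, Lemma A.1(iv) gives

$$\sqrt n\,A_{n,KS}\le\sum_j\omega(|\delta_j|)\le C\eta N\Omega_\kappa(1/N)+CC_\eta,$$

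which proves (2.8).

Now assume (i). Let $L$ run through the powers $1,2,4,\dots$ that are smaller than $N$, and put

$$Q_N=\sum_L\frac1L\sum_{j=1}^{N-L}\psi_\gamma(M_{j+L}-M_j).$$

By Lemma A.1(i), (iv) and Jensen's inequality,

$$EQ_N\le\sum_L\frac NL\Big\{\eta\,\Omega_\kappa(1/N)(1+L)^{3/4}+C_\eta\frac LN\Big\}\le C\eta N\Omega_\kappa(1/N)+C_\eta(1+\log_2N).$$

Hence $Q_N=o_P(N\Omega_\kappa(1/N))$. If $\gamma\le1$, then $\sqrt nA_{n,KS}\le C\sum_j\psi_\gamma(\delta_j)\le CQ_N$, and (2.8) follows.

Let $\gamma>1$. The density $g$ is uniformly continuous, hence bounded. With $\tau(t)=\max(-1,\min(1,t))$ we have

$$\Big|G(y-\delta_j)-G(y)+g(y)\sum_{l=0}^{r-1}\beta_l\tau(\Delta_{j+l})\Big|\le C\sum_{l=0}^{r-1}\psi_\gamma(\Delta_{j+l}).$$

Indeed, this is Taylor's formula if all $|\Delta_{j+l}|\le1$, and otherwise it holds because the left hand side is bounded. Consequently

$$\sqrt n\,A_{n,KS}\le CQ_N+C\max_{k<N}\Big|\sum_{j\le k}\tau(\Delta_j)\Big|. \tag{2.9}$$

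Because of the truncation, the last sum does not telescope. We compare it with sums over longer lags. Put $\tau_L(j)=\tau(M_{j+L}-M_j)$ for $j\le N-L$ and $\tau_L(j)=0$ for larger $j$, and let $P_L(k)=L^{-1}\sum_{j\le k}\tau_L(j)$. The quantity $|\tau(s+t)-\tau(s)-\tau(t)|$ is at most $3$ and vanishes if $|s|,|t|\le1/2$. It is therefore at most $12\{\psi_\gamma(s)+\psi_\gamma(t)\}$.

This bounds $|\tau_{2L}(j)-\tau_L(j)-\tau_L(j+L)|$ for $j\le N-2L$. For the at most $L$ indices $N-2L<j\le N-L$ the same expression is at most one, and for larger $j$ it is zero. Moreover, $|\sum_{j\le k}\{\tau_L(j+L)-\tau_L(j)\}|\le2L$. Thus

$$|P_{2L}(k)-P_L(k)|\le2+\frac{12}L\sum_{j=1}^{N-L}\psi_\gamma(M_{j+L}-M_j).$$

Sum over $L$ and use that $P_L=0$ for $L\ge N$. We get $\max_k|P_1(k)|\le12Q_N+2(1+\log_2N)$. Together with (2.9), this proves (2.8). $\square$

## 3 The Converse Theorems

We first consider the condition on $m$. Call a design *regular* if $X$ takes values in $[0,1]$ and has a density there that is bounded away from zero and infinity. For a Borel function $m$ on $[0,1]$ put

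$$\rho(h)=\int_0^{1-h}\min\{1,(m(x+h)-m(x))^2\}\,dx .$$

**Theorem 3.1** *Assume $H_0$, with $m$ a Borel function on $[0,1]$ and $F_\varepsilon$ continuous. Consider the statements*

*(a) $\rho(h)=o(h^{1/2})$ as $h\downarrow0$;*

*(b) (KS) holds for every regular design;*

*(c) (CM) holds for every regular design.*

*(i) Under $(G_2)$, the statements (a), (b) and (c) are equivalent.*

*(ii) The implication (b) $\Rightarrow$ (a) holds without $(G_2)$.*

*(iii) Under $(G_2)$, (AD) holds for every regular design if $\rho(h)=o(h^{1/2}/\log(1/h))$. For first-order differences, with uniform design and uniform errors, there is an $m$ with $\rho(h)=O(h^{1/2}/\log(1/h))$ for which (KS) and (CM) hold and (AD) fails.*

**Remark 3.1** For bounded $m$, (a) says that the $L^2$-modulus of continuity of $m$ is $o(h^{1/4})$. The condition does not involve $a_0,\dots,a_r$, so differences of higher order do not enlarge the class of admissible functions. The function $m(x)=\sum_{k\ge1}2^{-k/4}\cos(2^{k+1}\pi x)$ is Hölder continuous of order $1/4$ and violates (a), as Parseval's identity shows at $h=2^{-k-1}$. Hence the bound $p<4$ in Remark 2.1 cannot be improved. Only two designs are used in the proof of necessity.

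**Proof of Theorem 3.1** For a regular design, $F_X$ is bi-Lipschitz on $[0,1]$. A change of variables gives $\int_0^hR_2(t)\,dt\le C\int_0^{Ch}\rho(t)\,dt$ for small $h$. By Lemma A.1(iii), $\rho=o(\Omega_\kappa)$ implies $R_2=o(\Omega_\kappa)$. The sufficiency statements in (i) and (iii) now follow from Theorem 2.2. Since (b) implies (c), it remains to prove that (c) implies (a) under $(G_2)$, to prove (ii), and to give the example.

*A test function.* We construct a function $\theta$, not depending on the design, such that

$$c\,\psi_2(t)\le\theta(t)\le C\omega(|t|) \tag{3.1}$$

and, for every regular design,

$$\int_0^1\Big(\frac1{\sqrt n}\sum_jc_j(u)\theta(\delta_j)\Big)^2du\xrightarrow{P}0. \tag{3.2}$$

We take

$$\theta(t)=\int\chi'(y)\{G(y-t)-G(y)\}\,dy,$$

with $\chi$ absolutely continuous and $\chi'\in L^1$. The upper bound in (3.1) is then clear, and the expression in parentheses in (3.2) equals $\int\chi'(y)b_n(u,y)\,dy$. For the lower bound we use that every nonzero $\phi\in L^2(\mathbb R)$ satisfies

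$$\|\phi(\cdot-t)-\phi\|_2^2\ge c\,\psi_2(t). \tag{3.3}$$

Indeed, the left hand side is continuous, is positive for $t\ne0$, and has a positive limit as $|t|\to\infty$. Near zero it is at least $ct^2$, by Plancherel's theorem and Fatou's lemma.

Assume (c) and $(G_2)$. Let $g_0=\frac12\max g$ and $\chi=(g-g_0)_+$, which is Lipschitz and has compact support. For real $s,s'$,

$$\tfrac12s_+^2-\tfrac12(s'_+)^2-s'_+(s-s')\ge\tfrac12(s_+-s'_+)^2 .$$

Insert $s=g(y-t)-g_0$ and $s'=g(y)-g_0$, and integrate over $y$. The first two terms cancel, so

$$\theta(t)=\int\chi(y)\{g(y)-g(y-t)\}\,dy\ge\tfrac12\|\chi(\cdot-t)-\chi\|_2^2,$$

and (3.1) follows from (3.3). By Lemma A.1(ii), the density of $\bar G_n$ converges to $g$ uniformly, in probability. With probability tending to one it is therefore at least $g_0/2$ on the support of $\chi$. In that case the integral in (3.2) is at most $CA_{n,CM}$, by the Cauchy-Schwarz inequality. Theorem 2.1 gives (3.2).

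Assume instead (b), with $G$ merely continuous. Let $\varphi$ be the standard normal density, $\phi(y)=E\varphi(y-V_1)$ and $\chi=\varphi*\phi$. Then

$$\theta(t)=E\chi(V_1)-E\chi(V_1+t)=\tfrac12\|\phi(\cdot-t)-\phi\|_2^2 .$$

The integral in (3.2) is at most $\|\chi'\|_1^2A_{n,KS}^2$. So (3.1) and (3.2) hold in this case too.

*Comparison of two designs.* For a Lipschitz function $w$ on $[0,1]$ define

$$K(\lambda;w,\theta)=\lambda^{r+1}\int_{0<x_0<\dots<x_r<1}w(x_0)\,\theta\Big(\sum_la_lm(x_l)\Big)e^{-\lambda(x_r-x_0)}\,dx, \tag{3.4}$$

and write $K(\lambda)=K(\lambda;1,\theta)$. Below, $\lambda\to\infty$ through the integers. Apply Lemma A.3 to the uniform design and the function $w-\int_0^1w$. This gives

$$K(\lambda;w,\theta)=K(\lambda)\int_0^1w+o(\lambda^{1/2}). \tag{3.5}$$

Next take the design with density $3/2$ on $(0,1/2)$ and $1/2$ on $(1/2,1)$. Let $w_1$ and $w_2$ be Lipschitz functions with integral one and with compact supports in $(0,1/2)$ and $(1/2,1)$, respectively. Then $w_1(X)-3w_2(X)$ has mean zero. Lemma A.3, with $N=2\lambda$, gives

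$$K(3\lambda;w_1,\theta)-3K(\lambda;w_2,\theta)=o(\lambda^{1/2}).$$

In view of (3.5), this means that

$$\frac{K(3\lambda)}{3\lambda}-\frac{K(\lambda)}\lambda=o(\lambda^{-1/2}).$$

By Lemma A.3(ii) with $w=1$ and Lemma A.1(ii), $K(\lambda)/\lambda\to0$. Summing the last display over $\lambda,3\lambda,9\lambda,\dots$ therefore yields

$$K(\lambda)=o(\lambda^{1/2}). \tag{3.6}$$

*Derivation of (a).* Let $\mathcal I(h)$ be the integral of $\psi_2(\sum_la_lm(x_l))$ over the set of all $0<x_0<\dots<x_r<1$ with $x_r-x_0\le h$. By (3.1), (3.6) and monotonicity in $h$, we have $\mathcal I(h)=o(h^{r+1/2})$.

Let $h<1/4$ and $x<x'\le x+h$. If $x\le1/2$, take $x_1<\dots<x_r$ in $(x+h,x+2h)$. The values of $\sum_la_lm(x_l)$ for $x_0=x$ and for $x_0=x'$ differ by $a_0(m(x)-m(x'))$. So $\psi_2(m(x)-m(x'))$ is bounded by a constant times the sum of the two corresponding integrands in $\mathcal I(2h)$. If $x>1/2$, argue in the same way with $r$ points in $(x-h,x)$ and the coefficient $a_r$. Integration over all variables gives

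$$h^r\int_0^h\rho(t)\,dt\le Ch\,\mathcal I(2h)=o(h^{r+3/2}).$$

Now (a) follows from Lemma A.1(iii), applied to the uniform design.

*The example.* Let $(a_0,a_1)=(-1,1)$, let $X$ be uniform on $(0,1)$ and let $\varepsilon$ be uniform on $(-1,1)$. Put

$$m(x)=\frac1{x\,\ell(x)^2},\qquad \ell(x)=3+\log(1/x).$$

Then $m'(x)\le-1/\{3x^2\ell(x)^2\}$, so all $\delta_j$ are negative. Monotonicity gives $R_1(h)\le t+hm(t)$, and the choice $t=h^{1/2}/\log(1/h)$ shows that

$$\rho(h)\le R_1(h)=O(h^{1/2}/\log(1/h)).$$

Hence (KS) and (CM) hold. Put $d_j(y)=G(y-\delta_j)-G(y)\ge0$. The bound on $Q_N$ in the proof of Theorem 2.2 gives

$$\sup_y\sum_jd_j(y)=o_P(n^{1/2}). \tag{3.7}$$

Let $t_n=1/(4n^{1/2}\log n)$ and $k=\lfloor nt_n/2\rfloor$. For large $n$ we have $m'\le-4n$ on $(0,t_n]$. Represent the uniform spacings as normalized exponential variables. By the law of large numbers, with probability tending to one, $U_{k+1}\le t_n$ and at least $k/4$ of the spacings $U_{j+1}-U_j$, $j\le k$, exceed $1/n$. For these indices $\delta_j\le-4$.

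Consider the region where $u$ and $\bar G_n(y)$ both lie in $[n^{-1/4},n^{-1/8}]$. Since $G(-2)=0$, (3.7) shows that $y>-2$ on this region, with probability tending to one. Also $G(y)\le\bar G_n(y)\le1/2$ for large $n$. As $G(2)=1$, the indices just found satisfy $d_j(y)\ge1/2$. Therefore, with probability tending to one,

$$b_n(u,y)\ge n^{-1/2}\Big(\frac k8-n^{-1/8}\sum_jd_j(y)\Big)\ge\frac c{\log n}$$

throughout the region. The region has mass at least $c\log^2n$ under the measure that defines $A_{n,AD}$. So $P(A_{n,AD}\ge c)\to1$, and (AD) fails by Theorem 2.1. $\square$

We now turn to the condition on the errors.

**Theorem 3.2** *Assume $H_0$, with $F_\varepsilon$ continuous. The following are equivalent:*

*(a) $\omega(h)=o(h^{1/2})$ as $h\downarrow0$;*

*(b) (KS) holds for every continuous $F_X$ and every $m$ of bounded variation;*

*(c) (KS) holds for the uniform design on $[0,1]$ and every infinitely differentiable $m$ on $[0,1]$.*

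**Remark 3.2** Take first-order differences and Gamma errors with shape parameter $\alpha<1/2$. The density of $G$ is of order $|y|^{2\alpha-1}$ at the origin and is decreasing in $|y|$, so $\omega(h)$ is of order $h^{2\alpha}$. Thus (b) and (c) hold exactly when $\alpha>1/4$.

Theorems 3.1 and 3.2 treat the two ends of the range covered by Theorem 2.2. We do not claim that condition (i) of that theorem is necessary for $\gamma<2$. For (AD), the only necessary and sufficient condition we give is the one in Theorem 2.1.

**Proof of Theorem 3.2** By Theorem 2.2(ii), (a) implies (b), and clearly (b) implies (c). Assume (c), and choose a smooth $m$ with $m(x)=0$ on $[0,1/3]$ and $m(x)=x$ on $[2/3,1]$. Let $e_0,\dots,e_{r-1}$ be independent standard exponential variables, and put

$$\Lambda=\sum_{l=0}^{r-1}\beta_le_l,\qquad G_h(y)=EG(y-h\Lambda),\qquad d(h)=\sup_y|G_h(y)-G(y)|.$$

Choose $y_n$ such that the supremum defining $d(1/N)$ is attained at $y_n$ up to $1/N$. Let $\theta_n(t)=G(y_n-t)-G(y_n)$. Take $w=w_1-w_2$, where $w_1$ and $w_2$ are Lipschitz with integral one and have compact supports in $(2/3,1)$ and $(0,1/3)$, respectively.

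By Theorem 2.1, $\sup_u|b_n(u,y_n)|\xrightarrow{P}0$. Lemma A.3 therefore gives $K(N;w,\theta_n)=o(N^{1/2})$. On the other hand, substitute $x_{l+1}-x_l=e_l/N$ in (3.4). Up to exponentially small terms, $w_2$ contributes zero and $w_1$ contributes $N\{G_{1/N}(y_n)-G(y_n)\}$. Hence

$$d(1/N)=o(N^{-1/2}). \tag{3.8}$$

Note that $\beta_0=-a_0\ne0$. The function $\tilde G(y)=EG(y-h\beta_0e_0)$ has derivative $(G-\tilde G)/(h\beta_0)$. Since $\omega(sh)\le(1+s)\omega(h)$ for $s>0$, this derivative is bounded by $C_0\omega(h)/h$, with $C_0$ depending only on $\beta_0$. The function $G_h$ is an average of translates of $\tilde G$, so it has the same Lipschitz bound. For every $\lambda>1$ it follows that

$$\omega(h/\lambda)\le2d(h)+C_0\omega(h)/\lambda .$$

Fix an integer $\lambda\ge\max(2,4C_0^2)$ and put $z_i=\lambda^{i/2}\omega(\lambda^{-i})$. By (3.8), $z_{i+1}\le z_i/2+o(1)$, so $z_i\to0$. As $\omega$ is nondecreasing, (a) follows. $\square$

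## Appendix

The standing assumptions of Section 2 remain in force. We set $R_\gamma(h)=0$ for $h\ge1$.

**Lemma A.1** *Let $0<\gamma\le2$.*

*(i) Let $1\le L<N$, and let $\zeta_L$ have the Beta$(L,N-L)$ distribution, which has mean $L/N$. Then*

$$E\sum_{j=1}^{N-L}\psi_\gamma(M_{j+L}-M_j)=N\,ER_\gamma(\zeta_L).$$

*(ii) Both $n^{-1}\sum_j\psi_\gamma(\delta_j)$ and $n^{-1}\sum_j\omega(|\delta_j|)$ tend to zero in mean.*

*(iii) For $0<h<1$, $R_\gamma(h)\le4h^{-1}\int_0^hR_\gamma(t)\,dt$.*

*(iv) Let $A$ be a bounded nonnegative function on $[0,\infty)$ with $A(0)=0$ and $A(h)=o(\Omega_\kappa(h))$. For every $\eta>0$ there is a $C_\eta$ such that, for all $t\ge0$ and $N\ge1$,*

$$A(t)\le\eta\,\Omega_\kappa(1/N)(1+Nt)^{3/4}+C_\eta t .$$

**Proof** (i) Consider the pairs $(u,u+h)$ of sample points $F_X(X_i)$ that have exactly $L-1$ other points between them. Their intensity is

$$N(N-1)\binom{N-2}{L-1}h^{L-1}(1-h)^{N-L-1}\,du\,dh .$$

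This is $N$ times the density of $\zeta_L$. Integrate first over $u$.

(ii) By Lusin's theorem, $R_\gamma(h)\to0$ as $h\downarrow0$. The first statement follows from (i) with $L=1$ and from (2.1). For the second, uniform continuity of $G$ gives $\omega(|t|)\le\eta+C_\eta\psi_\gamma(t)$ for every $\eta>0$.

(iii) For $0<t<h$ we have $R_\gamma(h)\le2R_\gamma(t)+2R_\gamma(h-t)$. Average over $t$.

(iv) If $t\le1/N$, then $\Omega_\kappa(t)\le\Omega_\kappa(1/N)$. If $1/N<t\le1$, then

$$\Omega_\kappa(t)/\Omega_\kappa(1/N)\le(Nt)^{1/2}(1+\log Nt)\le4(Nt)^{3/4}.$$

For small $t$ use $A(t)\le\eta\Omega_\kappa(t)/4$, and for the other $t$ use that $A$ is bounded. $\square$

The next lemma combines a Gaussian change of measure with the inequality of Anderson (1955). The latter states that $P(\|W+w\|\le t)\le P(\|W\|\le t)$ for a centered Gaussian element $W$ and every fixed $w$.

**Lemma A.2** *Let $W$ be a tight centered Gaussian element of a Banach space, and let $\sigma^2=1+E\|W\|^2$. For every $t>0$ we have $P(\|W\|\le t)>0$. For every $w$ we have $P(\|W+w\|\le t)\le P(\|W\|\le t)$, and if $\|w\|\ge4t$, then*

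$$P(\|W+w\|\le t)\le\exp\{-\|w\|^2/(4\sigma^2)\}\,P(\|W\|\le t).$$

**Proof** We may assume that the space is separable. Countably many balls of radius $t$ cover it, so the first two statements follow from Anderson's inequality.

For the third, choose a linear functional $\ell$ of norm one with $\ell(w)=\|w\|$, and put $s^2=E\ell(W)^2\le\sigma^2$. If $s=0$, the left hand side is zero. Otherwise let $f=E[\ell(W)W]/s^2$, so that $\ell(f)=1$. Write $W=\ell(W)f+W'$ and $w=\|w\|f+w'$. Then $W'$ is independent of $\ell(W)$, and $\ell(W')=\ell(w')=0$.

The inequality $\|zf+W'+w'\|\le t$ forces $|z|\le t$. For such $z$, the ratio of the $N(\|w\|,s^2)$ density to the $N(0,s^2)$ density is at most $\exp\{-\|w\|^2/(4s^2)\}$. So $P(\|W+w\|\le t)$ is at most this factor times $P(\|W+w'\|\le t)$. Apply Anderson's inequality once more. $\square$

**Lemma A.3** *Let the design be regular and let $w$ be Lipschitz on $[0,1]$. Let $\theta_n$ be nonrandom Borel functions with $|\theta_n(t)|\le C\omega(|t|)$. Put*

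$$\Sigma_n=\sum_{j=1}^nw(X_{j:N})\theta_n(\delta_j),\qquad \Theta_n(u)=\frac1{\sqrt n}\sum_{j=1}^nc_j(u)\theta_n(\delta_j).$$

*(i) If $Ew(X)=0$ and $\int_0^1\Theta_n^2\,du\xrightarrow{P}0$, then $E\Sigma_n=o(n^{1/2})$.*

*(ii) If the design density equals a constant $p$ on a neighborhood, relative to $[0,1]$, of the support of $w$, then $E\Sigma_n=K(pN;w,\theta_n)+O(1)$, with $K$ as in (3.4).*

**Proof** (i) The function $\tilde w=w\circ F_X^{-1}$ is Lipschitz and has integral zero. Hence

$$\int_0^1\tilde w'(u)c_j(u)\,du=-\tilde w(j/n)+\frac1n\sum_i\tilde w(i/n)=-\tilde w(j/n)+O(1/n).$$

Integrating $\Theta_n$ against $\tilde w'$ shows that $\sum_j\tilde w(j/n)\theta_n(\delta_j)=o_P(n^{1/2})$. Furthermore, $\max_j|U_j-j/n|=O_P(n^{-1/2})$, and $\sum_j|\theta_n(\delta_j)|=o_P(n)$ by Lemma A.1(ii). Therefore $\Sigma_n=o_P(n^{1/2})$.

The variable $\Sigma_n$ is a sum of bounded terms, one for each run of $r+1$ consecutive design points. Changing one $X_i$ affects a bounded number of runs. The Efron-Stein inequality therefore gives $\operatorname{Var}\Sigma_n=O(n)$. Since $n^{-1/2}\Sigma_n\xrightarrow{P}0$, the means $n^{-1/2}E\Sigma_n$ must be bounded. So $n^{-1/2}\Sigma_n$ is bounded in $L^2$, and its mean tends to zero by uniform integrability.

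(ii) Let $f_X$ be the design density and put $s=F_X(x_r)-F_X(x_0)$. Then

$$E\Sigma_n=\frac{N!}{(n-1)!}\int_{0<x_0<\dots<x_r<1}w(x_0)\,\theta_n\Big(\sum_la_lm(x_l)\Big)(1-s)^{n-1}\prod_{l=0}^rf_X(x_l)\,dx .$$

Both here and in $K(pN;w,\theta_n)$, the part where $x_r-x_0$ exceeds a fixed positive number is exponentially small. On the remaining part we may take $f_X(x_l)=p$ and $s=p(x_r-x_0)$. For $0\le s\le1$ and $n\ge2$ we have $0\le e^{-(n-1)s}-(1-s)^{n-1}\le ns^2e^{-(n-2)s}$. Hence

$$\Big|\frac{N!}{(n-1)!}(1-s)^{n-1}-N^{r+1}e^{-Ns}\Big|\le CN^r(1+Ns)^2e^{-Ns}.$$

The total error is thus at most $C\int_0^\infty N^r(1+Npt)^2e^{-Npt}t^{r-1}\,dt=O(1)$. $\square$

## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170–176.

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

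Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.*, **49**, 3070–3102.

Berens, H. and Lorentz, G.G. (1972). Inverse theorems for Bernstein polynomials. *Indiana Univ. Math. J.*, **21**, 693–708.

Dhar, S.S., Bergsma, W. and Dassios, A. (2018). Testing independence of covariates and errors in nonparametric regression. *Scand. J. Statist.*, **45**, 421–443.

Einmahl, J.H.J. and Van Keilegom, I. (2003). Goodness-of-fit tests in nonparametric regression. IAP Statistics Network, Technical Report 0341.

Einmahl, J.H.J. and Van Keilegom, I. (2008a). Tests for independence in nonparametric regression. *Statist. Sinica*, **18**, 601–615.

Einmahl, J.H.J. and Van Keilegom, I. (2008b). Specification tests in nonparametric regression. *J. Econometrics*, **143**, 88–102.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

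Neumeyer, N. (2009). Testing independence in nonparametric regression. *J. Multivariate Anal.*, **100**, 1551–1566.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, **48**, 3589–3618.

Shorack, G.R. (1979). The weighted empirical process of row independent random variables with arbitrary distribution functions. *Statist. Neerlandica*, **33**, 169–189.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak convergence and empirical processes.* Springer-Verlag, New York.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 646–664.

Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

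Young, L.C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, **67**, 251–282.
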